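# HOW MUCH MORE WITH THE LEMKE ALGORITHM? A LOWER BOUND FOR SOLVABILITY TESTS OF EVERS' TYPE

Claude

*Autonomous unpublished manuscript*

Evers gave a linear system whose feasibility guarantees that Lemke's algorithm solves a complementarity problem with a positive semi-definite plus co-positive matrix. For large $n$ we construct such matrices of order $n$, symmetric and with at most two negative eigenvalues, for which the algorithm succeeds on nearly half of all right-hand sides, in Gaussian measure. Yet every linear or semi-definite system of size $s\ge n$ that guarantees solvability and admits the trivial right-hand sides is feasible on a fraction of at most $\exp(-t^{1-o(1)})$, where $t=n/\ln s\to\infty$. The exponent is optimal up to a power of $\ln t$. With only one negative eigenvalue, two systems of Evers' type capture everything his ray argument yields.

*Key words*: Linear Complementarity, Co-positive Matrices, Extended Formulations.

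## 1. Introduction

For an $n\times n$-matrix $A$ and a vector $c\in\mathbf R^n$, the linear complementarity problem asks for $z,w$ with

$$Az-w=c,\qquad z,w\ge 0,\quad \langle z,w\rangle=0. \tag{1}$$

Lemke's algorithm [14] adds a term $\theta h$, with $h>0$, to the left side and pivots until $\theta=0$ or an unbounded edge is met. We always assume an anti-cycling rule. Put

$$Z(A):=\{z\ge0 \mid Az\ge 0,\ \langle z,Az\rangle=0\},\qquad R(A):=\{c\mid \langle c,z\rangle\le 0\ \text{ for all } z\in Z(A)\}. \tag{2}$$

Let $A$ be co-positive, that is, $\langle z,Az\rangle\ge0$ for $z\ge0$. Then failure of the algorithm produces a $z\in Z(A)$ with $\langle c,z\rangle>0$ ([7, Proposition 2.3]; see also [6]). Hence, under the *ray condition* $c\in R(A)$, the algorithm solves (1) for every $h>0$.

The set $Z(A)$ need not be convex, and Evers [7] replaced the ray condition by a linear system. If $A=M+N$, with $M$ symmetric positive semi-definite and $N$ co-positive, then $c\in R(A)$ whenever

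$$Mx-N'y\ge c,\qquad y\ge0 \tag{3}$$

is feasible (a prime denotes transposition). We ask how much can be gained by a better or larger system.

A *test of size $s$* for $A$ is a set $T=\{c\mid L(c,y)\succeq0\text{ for some }y\}$, where $L$ is an affine map into the symmetric $s\times s$-matrices, such that

(a) problem (1) is solvable for every $c\in T$, and

(b) $T$ contains every $c\le0$ (for which $z=0$ is a solution).

Here $\succeq$ is the semi-definite order. The test is *linear* if $L$ is diagonal, so that it consists of $s$ linear inequalities. The coefficients of $L$ may depend on $A$ in any way, and the number of auxiliary variables $y$ is unrestricted. We measure a set of right-hand sides by $\omega(T):=\Pr(\gamma\in T)$, where $\gamma$ is a standard Gaussian vector. For a cone this is the fraction of all directions it contains.

For co-positive $A$ there are three basic examples.

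- The condition $c\le 0$ is a test of size $n$, with $\omega=2^{-n}$.
- System (3) is a test of size $2n$, and so is its union over all splittings of $A$. Indeed, $Mx-N'y=M(x+y)-A'y$, so only the range of $M$ matters. Averaging two splittings adds their ranges, so one splitting is best.
- $R(A)$ is a linear test of size at most $4^n$. Indeed, $Z(A)$ is a union of faces of the cone $\{z\ge0,\ Az\ge0\}$, which has at most $2^{2n}$ extreme rays.

Section 2 gives matrices with $\omega(R(A))$ close to $\frac12$ for which every test of subexponential size has vanishing measure. One ingredient is proved in Section 3. Section 4 shows that the trade-off between size and measure is nearly exact, and Section 5 treats cases where small tests capture all of $R(A)$.

We write $|\cdot|$ for the Euclidean and Frobenius norms. Two standard facts are used [3].

(G1) If $\psi$ is $\beta$-Lipschitz and $u\ge0$, then $\Pr(\psi(\gamma)\le \mathbf E\psi(\gamma)-u)\le e^{-u^2/2\beta^2}$.

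(G2) Let $X$ consist of $\nu$ vectors. If their norms are at most $\beta$, then $\mathbf E\max_{x\in X}\langle\gamma,x\rangle\le\beta\sqrt{2\ln\nu}$. If their mutual distances are at least $\delta$, this expectation is at least $\delta\sqrt{\ln\nu}/K_1$, with $K_1$ an absolute constant (Sudakov).

## 2. The main theorem

**Theorem 2.0.** *There are absolute constants $\kappa>0$ and $n_0$ with the following property. For every $n\ge n_0$ and $0<\varepsilon\le\frac14$ there is an $n\times n$-matrix $A=M+N$, with $M$ symmetric positive semi-definite and $N$ symmetric and entrywise non-negative, such that:*

(a) *$A$ has at most two negative eigenvalues;*

(b) *$\omega(R(A))\ge\frac12-\varepsilon$, and every test for $A$ is contained in $R(A)$;*

(c) *every test $T$ for $A$ of size $s$, where $n\le s\le e^{n/2}$, satisfies*

$$\omega(T)\le\exp\Big(-\kappa\,\varepsilon^2\,\frac{t}{(\ln t)^8}\Big),\qquad t:=\frac n{\ln s}.$$

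A convex cone other than $\mathbf R^n$ has measure at most $\frac12$, so the constant in (b) is best possible. Since a test can be padded to any larger size, the examples of Section 1 give:

**Corollary 2.1.** *Fix $\varepsilon$ and let $n\to\infty$. For these matrices Lemke's algorithm succeeds, with every $h>0$, on a set of right-hand sides of measure at least $\frac12-\varepsilon$. Every test of polynomial size, including* (3) *under all splittings, has measure $\exp(-\Omega(n/(\ln n)^9))$. For fixed $0<\omega_0\le\frac14$, the least size of a test of measure at least $\omega_0$ is $2^{\Theta(n)}$.*

The proof uses three propositions. The first realizes a 0/1 system as a set $Z(A)$. Coordinates are numbered $0,\dots,n-1$.

**Proposition 2.2.** *Let $\Xi=\{\xi\in\{0,1\}^\ell\mid B\xi=b\}$ be non-empty, $\ell\ge1$, $n\ge4\ell+1$, and let $\lambda\in\mathbf R^n$ be positive. There are vectors $y^\xi\in[0,1]^n$ $(\xi\in\Xi)$ beginning with $(1,\xi)$, a symmetric positive semi-definite $M$ and a symmetric non-negative $N$ such that, with $A:=M+N$ and $z^\xi:=\operatorname{diag}(\lambda)y^\xi$:*

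(i) *$Z(A)$ consists of the non-negative multiples of the vectors $z^\xi$;*

(ii) *$A$ has at most two negative eigenvalues;*

(iii) *every test for $A$ is contained in $R(A)$.*

**Proof.** We may take $\lambda=(1,\dots,1)$. The general case follows on replacing $A,z,w,c$ by $D^{-1}AD^{-1},Dz,D^{-1}w,D^{-1}c$, where $D=\operatorname{diag}(\lambda)$.

Write $z=(z_0,x,\bar x,u,\bar u,\tilde z)$ with $x,\bar x,u,\bar u\in\mathbf R^\ell$, and define the linear forms

$$\varphi_i:=6^{-i}(x_i-\bar x_i),\qquad d_i:=\varphi_i+4\sum_{l>i}\varphi_l .$$

Let $Pz=0$ stand for the system

$$Bx=z_0b,\qquad \tilde z=0,\qquad x_i+\bar x_i=z_0,\quad u_i-\bar u_i=d_i\quad(1\le i\le \ell).$$

For positive $\nu,\delta$, to be chosen in (ii), put $M:=\nu P'P$ and define the symmetric matrix $N$ by

$$\langle z,Nz\rangle=2\sum_i6^{-i}(u_i\bar x_i+\bar u_ix_i)+4\delta\sum_i(x_i\bar x_i+u_i\bar u_i). \tag{4}$$

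(i) Let $z\ge0$ and $\langle z,Az\rangle=0$. Then $Pz=0$ and all products in (4) vanish. In particular, $u_i$ and $\bar u_i$ are the positive and negative parts of $d_i$. If $z_0=0$, it follows that $z=0$. If $z_0=1$, then $x$ is some $\xi\in\Xi$, which determines the other coordinates.

Conversely, for any $\xi\in\Xi$ let $y^\xi$ be the vector so determined. Since $4\sum_{l>i}6^{-l}<6^{-i}$, we have $|d_i|<1$, and $d_i$ has the sign of $x_i-\bar x_i$. So $y^\xi\in[0,1]^n$, all products in (4) vanish, and $Ay^\xi=Ny^\xi\ge0$.

(ii) Let $V:=\{z\mid z_0=0,\ \sum_i\varphi_i=0\}$. On $V\cap\ker P$ we have $\bar x=-x$, and the first part of (4) equals

$$-\sum_i\varphi_id_i=\sum_i\varphi_i^2-2\Big(\sum_i\varphi_i\Big)^2=|\varphi|^2 .$$

Thus, on this subspace,

$$\langle z,Nz\rangle=|\varphi|^2+\delta\sum_i\big((u_i+\bar u_i)^2-d_i^2-36^i\varphi_i^2\big).$$

There $z$ is determined by $\varphi$ and $u+\bar u$, so the form is positive definite for small $\delta$. By compactness of the unit sphere, $\nu|Pz|^2+\langle z,Nz\rangle$ is then positive definite on $V$ for large $\nu$. The codimension of $V$ is two, which proves (ii).

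(iii) A test $T$ is convex with non-empty interior, and $R(A)$ is closed. It therefore suffices to treat an interior point $c$ of $T$. Every $\tilde c\le c$ lies in $T$, because for small $\alpha>0$ it is a convex combination of $c/(1-\alpha)\in T$ and $(\tilde c-c)/\alpha\le0$.

Suppose that $\langle c,z^\xi\rangle>0$ for some $\xi$. Put $I:=\{i\mid (Az^\xi)_i>0\}$. The vector $z^\xi$ vanishes on $I$. No other $z^{\eta}$, $\eta\in\Xi$, does so, since $I$ contains the coordinate $\bar x_i$ when $\xi_i=1$ and the coordinate $x_i$ when $\xi_i=0$.

Let $\tilde c$ equal $-\Lambda$ on $I$ and $c$ elsewhere. For every large $\Lambda$, problem (1) with right-hand side $\tilde c$ has a solution $z$. By symmetry of $A$,

$$\langle z,Az^\xi\rangle=\langle z^\xi,Az\rangle\ge\langle z^\xi,\tilde c\rangle>0 .$$

Hence $z_i>0$ for some $i\in I$, and complementarity gives $(Az)_i=-\Lambda$. In particular, $|z|\to\infty$ as $\Lambda\to\infty$. Pass to a sequence along which $i$ is fixed and $z/|z|\to\hat z$. Then $(A\hat z)_i\le0$. Moreover,

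$$0\le\langle z,Az\rangle=\langle z,\tilde c\rangle\le|c||z|-\Lambda\sum_{l\in I}z_l .$$

Dividing by $|z|^2$ gives $\langle\hat z,A\hat z\rangle=0$, and dividing by $\Lambda|z|$ shows that $\hat z$ vanishes on $I$. By the proof of (i), $\hat z$ is a positive multiple of $z^\xi$. So $(A\hat z)_i>0$, a contradiction. ∎

The second proposition is the usual random construction of sparse parity matrices.

**Proposition 2.3.** *Let $j,k,m$ be positive integers with $m\le2^jk$, and let $q:=128jk$. There is a 0/1 matrix of format $m\times q$, with at most $2j$ ones per row, in which any $4k$ or fewer rows are linearly independent modulo $2$.*

**Proof.** Let each row be the sum modulo 2 of $2j$ independent, uniformly drawn unit vectors. If $i\le4k$ given rows sum to zero, then at least $ij$ of their $2ij$ draws repeat an earlier draw. This has probability at most $4^{ij}(2ij/q)^{ij}=(i/16k)^{ij}$. There are at most $(e2^jk/i)^i$ sets of $i$ rows. The total probability of failure is therefore at most

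$$\sum_{i=1}^{4k}\Big(\frac{e2^j}{16}\Big(\frac i{16k}\Big)^{j-1}\Big)^i\le\sum_{i\ge1}(e/8)^i<1.\qquad ∎$$

The third proposition says that a small semi-definite system overestimates a typical linear function on the code generated by such a matrix. It is proved in Section 3.

**Proposition 2.4.** *Let $j,k,m,r$ be positive integers with $j\ge2$, $m\le2^jk$ and $r\le2^k$, and put $\rho:=1/(10\sqrt j)$. Let $\xi$ be uniform on a finite set $\Xi$. Let $v(\xi)\in\{-1,1\}^m$ be such that any $4k$ or fewer of its coordinates are independent fair signs. Suppose that*

$$\mu(a)-\langle a,v(\xi)\rangle=\operatorname{tr}f(a)g(\xi)\qquad(a\in\{-1,1\}^m,\ \xi\in\Xi), \tag{5}$$

*with numbers $\mu(a)\le m$ and symmetric positive semi-definite $r\times r$-matrices $f(a),g(\xi)$. Then, for uniform $a$,*

$$\mathbf E\,\mu(a)\ge m\big(\rho-6r^{3/2}2^{-k/2}\big).$$

**Proof of Theorem 2.0.** (i) *The matrix.* Fix an integer $j_0\ge4$ with

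$$\sum_{j\ge j_0}\big(256\,j2^{-j}+2(2+\log_2j)j^{-2}\big)\le\tfrac15,$$

and put $n_0:=2^{j_0}$. For every integer $j$ with $j_0\le j\le\log_2n$ let

$$k_j:=\lceil n2^{-j}\rceil,\qquad m_j:=\lceil n/j^2\rceil\le 2n/j^2,\qquad q_j:=128jk_j\le256\,jn2^{-j}.$$

Since $m_j\le n\le2^jk_j$, Proposition 2.3 supplies an $m_j\times q_j$-matrix $G_j$. Let $\Xi$ be the set of joint 0/1 solutions of

$$G_j\sigma^j=\xi^j+\sum_{1\le l\le\log_2(2j)}2^l\zeta^{j,l}\qquad(j_0\le j\le\log_2n).$$

The right side is a binary expansion. Thus the vectors $\sigma^j$ are arbitrary, they determine the other unknowns, and $\xi^j\equiv G_j\sigma^j\pmod 2$. The number of unknowns is

$$\ell\le\sum_j\big(q_j+m_j(2+\log_2j)\big)\le n/5 .$$

Apply Proposition 2.2 with the following weights. Put $\lambda_0:=1$. Give the $m_j$ coordinates that carry $\xi^j$, called *block $j$*, the weight

$$\alpha_j:=\varepsilon j^{-2}(m_jq_j)^{-1/2}.$$

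Give all other coordinates the weight $\varepsilon/n$. Then $|\lambda|^2\le2$. We obtain (a) and the second half of (b).

(ii) *The measure of $R(A)$.* Let $\gamma^j$ be the part of $\gamma$ in block $j$, and put

$$Y:=\sum_j\alpha_j\max_{\xi\in\Xi}\langle\gamma^j,\xi^j\rangle+\frac\varepsilon n\sum_{i\ge1}|\gamma_i| .$$

Then $Y$ is non-negative (as $0\in\Xi$) and independent of $\gamma_0$. If $\gamma_0\le-Y$, then $\gamma\in R(A)$. The vector $\xi^j$ takes at most $2^{q_j}$ values, each of norm at most $\sqrt{m_j}$. So (G2) gives

$$\mathbf EY\le\varepsilon\sqrt{2\ln2}\sum_{j\ge4}j^{-2}+\varepsilon\le2\varepsilon .$$

The density of $\gamma_0$ is below $\frac12$, whence $\omega(R(A))\ge\frac12-\frac12\mathbf EY\ge\frac12-\varepsilon$.

(iii) *From a test to a factorization.* Let $T$ be a test of size $s\ge n$, given by $L$. Restrict $L$ to the affine hull of the set $\{L\succeq0\}$, and compress it to its range at a feasible point of maximal rank. By convexity this range contains the range at every feasible point. The feasible set is thus unchanged and now has a strictly feasible point.

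Since $0\in T\subseteq R(A)$, the minimum of $-\langle c,z^\xi\rangle$ over $T$ is zero. Strong semi-definite duality yields $g_0(\xi)\succeq0$ with

$$-\langle c,z^\xi\rangle=\operatorname{tr}L(c,y)g_0(\xi)\quad\text{for all feasible }(c,y).$$

Extend $g_0(\xi)$ by the $2n$ diagonal entries $y_i^\xi$ and $1-y_i^\xi$. This gives a matrix $g(\xi)\succeq0$ of order $r\le s+2n\le s^2$. Let $\mathcal C$ be the convex cone of functions $\xi\mapsto\operatorname{tr}fg(\xi)$ with $f\succeq0$. It contains the non-negative constants. Define

$$\psi(c):=\inf\{\mu\mid \text{the function }\xi\mapsto\mu-\langle c,z^\xi\rangle\text{ lies in }\mathcal C\}.$$

Members of $\mathcal C$ are non-negative, and the added diagonal entries give an upper bound:

$$\max_\xi\langle c,z^\xi\rangle\le\psi(c)\le\sum_i\lambda_i\max(c_i,0)\le\sqrt2\,|c| .$$

Hence $\psi$ is finite, sublinear and $\sqrt2$-Lipschitz. Also $\psi\le0$ on $T$.

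(iv) *The measure of $T$.* For $2\le t<20\cdot2^{j_0}$, assertion (c) follows from $\omega(T)\le\omega(R(A))\le\frac12$, provided $\kappa$ is small. Otherwise choose $j$ with $t/40<2^j\le t/20$. Then $j_0\le j\le\log_2n$ and $k_j\ge20\ln s$. With $\rho=1/(10\sqrt j)$ and $j\le s$, this gives

$$r\le2^{k_j},\qquad 6r^{3/2}2^{-k_j/2}\le6s^{-3}\le\rho/2 .$$

For uniform $\xi\in\Xi$, any $4k_j$ or fewer coordinates of $v(\xi):=2\xi^j-(1,\dots,1)$ are independent fair signs. For $a\in\{-1,1\}^{m_j}$ let $\mu^*(a)$ be the infimum of all $\mu$ with $\mu-\langle a,v(\cdot)\rangle\in\mathcal C$. The value $\mu=m_j$ is admissible. Applying Proposition 2.4 to admissible values that tend to $\mu^*(a)$, we find $\mathbf E\mu^*(a)\ge\rho m_j/2$.

Let $c^a$ equal $a$ in block $j$ and zero elsewhere. Then $\psi(c^a)=\frac12\alpha_j(\mu^*(a)+\sum_ia_i)$. Given that $\gamma^j$ has sign vector $a$, the mean of $\gamma$ is $\sqrt{2/\pi}\,c^a$. By Jensen's inequality,

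$$\mathbf E\psi(\gamma)\ge\sqrt{2/\pi}\;\mathbf E\psi(c^a)\ge\alpha_j\rho m_j/6 .$$

Therefore

$$(\mathbf E\psi(\gamma))^2\ge\frac{\varepsilon^2m_j}{3600\,j^5q_j}\ge\frac{\varepsilon^22^j}{10^6j^8}.$$

By (G1), $\omega(T)\le\Pr(\psi(\gamma)\le0)\le\exp(-(\mathbf E\psi(\gamma))^2/4)$. As $2^j>t/40$ and $j\le2\ln t$, this proves (c). ∎

The same bound holds for a union of tests of total size $s$: in step (iii), take the direct sum of their matrices $g_0(\xi)$.

Earlier work on Evers' theorem sought wider sufficient conditions. Jones [11], for example, unified it with the co-positive-plus case. We know of no earlier bound on what all tests of a given size can achieve. Encoding 0/1 problems in quadratic forms on the orthant is familiar from Murty and Kabadi [15], and the use of geometric weights to save negative eigenvalues is in the spirit of Pardalos and Vavasis [18].

Step (iii) is the factorization principle of Yannakakis [19] in its semi-definite form [9, 10]. Lee, Raghavendra and Steurer [13] proved the first superpolynomial semi-definite size bounds for explicit polytopes, by approximating factors with squares of low degree. Exponential bounds appeared in 2026 [12, 17, 20]. The noise operator figures in [12] and bounded independence in [20]. For linear formulations, Fawzi [8] used the noise operator and obtained bounds in terms of Gaussian width, and Brown-Cohen and Raghavendra [5] treated random instances by low-degree truncation.

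Proposition 2.4 belongs to this circle of ideas, and we claim no priority for its method. We prove it in full because we need an average-case form that loses only a logarithm of $m/k$. The contribution of this paper is the nearly exact trade-off for solvability tests, together with the threshold at two negative eigenvalues.

## 3. Positive semi-definite functions on the cube

A matrix-valued function on $\{-1,1\}^m$ has an expansion $f(a)=\sum_Sa_Sf_S$, where $a_S=\prod_{i\in S}a_i$. We write $f^{\le k}$ and $f^{>k}$ for its parts of degree at most $k$ and above $k$, and $\|f\|_q:=(\mathbf E|f(a)|^q)^{1/q}$. The noise operator is $U_\rho f:=\sum_S\rho^{|S|}a_Sf_S$. Each value of $U_\rho f$ is a convex combination of values of $f$. Bonami's inequality [16] states that

$$\|f\|_4^2\le\sum_S3^{|S|}|f_S|^2 . \tag{6}$$

(The matrix case follows from the scalar one by the triangle inequality for the squared entries.) Throughout this section $j\ge2$, $p:=1+1/j$ and $\rho:=1/(10\sqrt j)$, and semi-definite matrices are symmetric.

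**Proposition 3.0.** *If the values of $f$ are positive semi-definite $r\times r$-matrices, there is a matrix $\Gamma\succeq0$, with $r\times r$-blocks $\Gamma_{S,S'}$ indexed by subsets of $\{1,\dots,m\}$, such that*

$$U_\rho f(a)=\sum_{S,S'}4^{-|S|-|S'|}a_Sa_{S'}\Gamma_{S,S'},\qquad \operatorname{tr}\Gamma^p\le\mathbf E\operatorname{tr}f(a)^p .$$

**Proof.** As in the proof of matrix hypercontractivity [1], we treat one variable and then let the order of the matrices grow in an induction.

(i) For $X,Y\succeq0$ we have

$$\operatorname{tr}\big(X^p-Y^p-pY^{p-1}(X-Y)\big)\ge(p-1)\operatorname{tr}Y^{p-1}(X^{1/2}-Y^{1/2})^2\ge0 . \tag{7}$$

To see this, note that both sides of the first inequality are sums of terms $\operatorname{tr}\phi(X)\chi(Y)$. Such a term equals $\sum_{i,l}\phi(x_i)\chi(y_l)\beta_{il}$, where $x_i,y_l$ are the eigenvalues and the $\beta_{il}\ge0$ are the squared inner products of the eigenvectors. So it suffices to treat scalars. The case $Y=0$ is clear. By homogeneity take $Y=1$ and $X=x^2$, $x\ge0$. The difference of the two sides is $x\,(x^{2p-1}-1-(2p-1)(x-1))$, which is non-negative by Bernoulli's inequality.

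(ii) Let $m=1$ and $f(\pm1)=F_0\pm F_1$. For $0\le\tau\le1$ put

$$J(\tau):=\tfrac12\operatorname{tr}(F_0+\tau F_1)^p+\tfrac12\operatorname{tr}(F_0-\tau F_1)^p-\operatorname{tr}F_0^p .$$

For $x\ge0$ we have $x^p=\beta_p\int_0^\infty\big(x-u+u^2/(x+u)\big)u^{p-2}\,du$, with a constant $\beta_p>0$. Put $Q_u:=(F_0+uI)^{-1/2}$ and $C_u:=Q_uF_1Q_u$. The eigenvalues of $C_u$ lie in $(-1,1)$, and expanding the inverses gives

$$J(\tau)=\beta_p\int_0^\infty\sum_{i\ge1}\tau^{2i}\operatorname{tr}(Q_uC_u^{2i}Q_u)\,u^p\,du .$$

All terms are non-negative, so $0\le J(\rho)\le\rho^2J(1)$.

(iii) Define symmetric $H_0,H_1$ by $H_0\pm H_1=(F_0\pm\rho F_1)^{1/2}$. Then $F_0=H_0^2+H_1^2$. The matrix

$$\Gamma:=\begin{pmatrix}H_0\\4H_1\end{pmatrix}\begin{pmatrix}H_0&4H_1\end{pmatrix}$$

satisfies the required identity. Its non-zero eigenvalues are those of $\hat F:=F_0+15H_1^2$, and $\hat F\preceq16F_0$.

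Average (7) over $X=F_0\pm\rho F_1$, with $Y=F_0$. This yields

$$J(\rho)\ge(p-1)\operatorname{tr}F_0^{p-1}\big((H_0-F_0^{1/2})^2+H_1^2\big)\ge j^{-1}\operatorname{tr}F_0^{p-1}H_1^2 .$$

Next use (7) with $X=F_0$ and $Y=\hat F$, the operator monotonicity of $x^{p-1}$, and $p\le\frac32$:

$$\operatorname{tr}\Gamma^p-\operatorname{tr}F_0^p\le15p\operatorname{tr}\hat F^{p-1}H_1^2\le90\operatorname{tr}F_0^{p-1}H_1^2\le90j\rho^2J(1)\le J(1).$$

This is the assertion for $m=1$.

(iv) For $m>1$ write $a=(\bar a,a_m)$. For each $\bar a$, apply the case $m=1$ in the variable $a_m$, and call the resulting $2r\times2r$-matrix $\tilde f(\bar a)$. Then $\tilde f\succeq0$, $\mathbf E\operatorname{tr}\tilde f^p\le\mathbf E\operatorname{tr}f^p$, and by linearity

$$U_\rho f(a)=\begin{pmatrix}I&\tfrac14a_mI\end{pmatrix}(U_\rho\tilde f)(\bar a)\begin{pmatrix}I\\ \tfrac14a_mI\end{pmatrix}.$$

Apply the induction hypothesis to $\tilde f$, and split each block of the resulting $\Gamma$ into four $r\times r$-blocks. ∎

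**Proposition 3.1.** *Suppose in addition that $\operatorname{tr}f(a)\le1$ for all $a$, that $m\le2^jk$, and that $r\le2^k$. Then there is a function $f^\sharp$ of degree at most $2k$, with positive semi-definite values, such that $\|U_\rho f-f^\sharp\|_2\le3(r2^{-k})^{1/2}$.*

**Proof.** Factor $\Gamma_{S,S'}=W_S(W_{S'})'$ and put $W(a):=\sum_S4^{-|S|}a_SW_S$. Then $U_\rho f=WW'$, so $|W(a)|\le1$. We have $\operatorname{tr}\Gamma^p\le1$ and $1-1/p=1/(j+1)$. For $i>k$, Hölder's inequality for traces gives

$$\sum_{|S|=i}|W_S|^2=\sum_{|S|=i}\operatorname{tr}\Gamma_{S,S}\le\Big(r\binom mi\Big)^{1/(j+1)}\le r\,(e2^j)^{i/(j+1)}\le r\,(8/3)^i .$$

By (6),

$$\|W^{>k}\|_4^2\le r\sum_{i>k}(3/16)^i(8/3)^i=r2^{-k}\le1 .$$

Take $f^\sharp:=W^{\le k}(W^{\le k})'$. Pointwise $|U_\rho f-f^\sharp|\le2|W^{>k}|+|W^{>k}|^2$, and the bound follows. ∎

**Proof of Proposition 2.4.** We first rescale the factors (cf. [4]). Compress all matrices to the sum of the ranges of the $g(\xi)$. This space is non-zero, since $v$ is not constant. Let $\bar g$ maximize the determinant on the convex hull of the $g(\xi)$. Replacing $g$ by $\bar g^{-1/2}g\bar g^{-1/2}$ and $f$ by $\bar g^{1/2}f\bar g^{1/2}$, we may assume $\bar g=I$.

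First-order optimality gives $|g(\xi)|\le\operatorname{tr}g(\xi)\le r$. Since $I$ is a convex combination of the $g(\xi)$, equation (5) gives $\operatorname{tr}f(a)\le2m$.

Apply Proposition 3.1 to $f/2m$ and scale back to obtain $f^\sharp$. The function

$$\Delta:=f^\sharp-(U_\rho f)^{\le2k}=(f^\sharp-U_\rho f)^{\le2k}$$

satisfies $\|\Delta\|_2\le6m(r2^{-k})^{1/2}$. As $|\Delta|^2$ has degree at most $4k$, we have $\mathbf E|\Delta(v(\xi))|^2=\|\Delta\|_2^2$.

For fixed $\xi$, apply $U_\rho$ to (5) in the variable $a$ and truncate at degree $2k$:

$$(U_\rho\mu)^{\le2k}(a)-\rho\langle a,v(\xi)\rangle=\operatorname{tr}\big(f^\sharp(a)-\Delta(a)\big)g(\xi)\ge-r|\Delta(a)| .$$

Now put $a=v(\xi)$ and average over $\xi$. The first term has degree at most $2k$, so its average is its constant coefficient $\mathbf E\mu(a)$. Hence $\mathbf E\mu(a)-\rho m\ge-r\|\Delta\|_2$, as required. ∎

## 4. Linear tests of prescribed size

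Apart from the factor $(\ln t)^8$ and the constants, no co-positive matrix with a large cone $R(A)$ behaves worse than those of Theorem 2.0. Linear tests suffice to show this.

**Theorem 4.0.** *There is an absolute constant $K$ such that every co-positive $n\times n$-matrix $A$ with $\omega(R(A))\ge\frac14$ has, for every $s\ge Kn$, a linear test $T\subseteq R(A)$ of size at most $s$ with*

$$\omega(T)\ge\tfrac1{64}\exp(-Kn/\ln s).$$

**Proof.** Let $X$ be the set of unit vectors in $Z(A)$. If it is empty, take $T=\mathbf R^n$. Otherwise put $\delta:=3K_1/\sqrt{\ln s}$. If $\delta>1/128$, then $\ln s$ is bounded by an absolute constant and the test $c\le0$ suffices. So let $\delta\le1/128$.

(i) The function $\max_{z\in X}\langle\gamma,z\rangle$ is 1-Lipschitz and is non-positive with probability at least $\frac14$. By (G1) its mean is below 2. By (G2), a maximal subset $X_0\subseteq X$ with mutual distances at least $\delta$ has at most $\sqrt s$ points. Every point of $X$ is within $\delta$ of $X_0$.

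(ii) Ben-Tal and Nemirovski [2] give a system of $O(n)$ linear inequalities, with auxiliary variables, whose projection $\Pi$ satisfies

$$\{(c,\nu)\mid|c|\le\nu\}\subseteq\Pi\subseteq\{(c,\nu)\mid|c|\le2\nu\}.$$

Let $T$ consist of all $c$ for which there are $\bar c,\nu$ with

$$c\le\bar c,\qquad(\bar c,\nu)\in\Pi,\qquad\langle\bar c,z\rangle+2\delta\nu\le0\quad(z\in X_0).$$

By (i), $T\subseteq R(A)$. Also $T$ contains every $c\le0$, and its size is $\sqrt s+O(n)\le s$.

(iii) Let $b:=\mathbf E(\gamma\mid\gamma\in R(A))$. For a unit vector $u$ we have $\langle b,u\rangle\le4\,\mathbf E\max(\langle\gamma,u\rangle,0)<2$, so $|b|\le2$. For $z\in X$, the variable $\langle\gamma,z\rangle$ is non-positive on $R(A)$, and $\Pr(|\langle\gamma,z\rangle|<\frac18)\le\frac1{10}$. Hence $\langle b,z\rangle\le-\frac18\cdot\frac35\le-\frac1{16}$.

(iv) The set $D:=\{c\in R(A)\mid|c|\le3\sqrt n\}$ has $\omega(D)\ge\frac14-\frac19>\frac18$. Put $\alpha:=192\,\delta\sqrt n$. For $c\in D$ and $z\in X_0$,

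$$\langle c+\alpha b,z\rangle+2\delta|c+\alpha b|\le-\alpha/16+6\delta\sqrt n+4\delta\alpha\le0 .$$

So $D+\alpha b\subseteq T$. The Cauchy–Schwarz inequality, applied to the density of a shifted Gaussian vector, gives $\omega(D)^2\le e^{|\alpha b|^2}\omega(D+\alpha b)$. Thus $\omega(T)\ge\frac1{64}e^{-4\alpha^2}$, and $\alpha^2=O(n/\ln s)$. ∎

## 5. One negative eigenvalue, games and multi-period problems

The number two in Theorem 2.0(a) cannot be lowered.

**Proposition 5.0.** *Let $A$ be co-positive, and let $A+A'$ have at most one negative eigenvalue. Then there are symmetric positive semi-definite matrices $M_+,M_-$ such that $c\in R(A)$ if and only if each of the two systems*

$$M_\pm x-A'y\ge c,\qquad y\ge0$$

*is feasible. In particular, $R(A)$ is a linear test of size $4n$.*

**Proof.** Write $\langle z,Az\rangle=|Pz|^2-\langle b,z\rangle^2$. By co-positivity, the non-negative zeros of this form make up the two convex cones $\{z\ge0\mid|Pz|\le\pm\langle b,z\rangle\}$. A quadratic form that vanishes on a convex cone vanishes on its linear span. Let $M_\pm$ be the orthogonal projections whose kernels are these two spans. Then $Z(A)$ is the union of the two polyhedral cones $\{z\ge0\mid Az\ge0,\ M_\pm z=0\}$. Apply Farkas' lemma to each. ∎

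The applications in [7] to bi-matrix games, concave quadratic programs and invariant optimal solutions all have the block form below. For them, (3) already equals the ray condition.

**Proposition 5.1.** *Let $A=M+N$, where*

$$M=\begin{pmatrix}Q&0\\0&0\end{pmatrix},\qquad N=\begin{pmatrix}0&C'\\-D&0\end{pmatrix},$$

*$Q$ is symmetric positive semi-definite and $N$ is co-positive. Then* (3) *is feasible if and only if $c\in R(A)$.*

**Proof.** One direction was recalled in Section 1. If (3) is infeasible, Farkas' lemma gives $z=(x,u)\ge0$ with $Qx=0$, $C'u\ge0$, $Dx\le0$ and $\langle c,z\rangle>0$. Both $(x,0)$ and $(0,u)$ lie in $Z(A)$, and one of them has positive inner product with $c$. So $c\notin R(A)$. ∎

Our bounds concern conditions that are convex in $c$, and they say nothing about the number of pivots. Whether the power of $\ln t$ separating Theorems 2.0 and 4.0 can be removed is left open.
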